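# Zero-sum risk-sensitive piecewise deterministic Markov games with delayed observations: the gap between the upper and lower values

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-horizon risk-sensitive zero-sum games for piecewise deterministic Markov decision processes in which both players learn the state with a delay $\delta$. The players use randomized feedback strategies, and the action sets do not depend on the state. For $\delta=0$, Golui obtained a value and a Markov saddle point. We compute the upper and lower values to first order in $\delta$, assuming finite action sets, bounded continuous data, and almost everywhere unique saddle points in the Shapley equation. For almost every finite time-homogeneous model with at least two states, this gives a dichotomy. Either the undelayed game has a deterministic Markov saddle point and the gap between the two values is $o(\delta)$, or the gap is asymptotic to a positive multiple of $\delta$ and there is no value for any sufficiently small positive delay. Under Golui's assumptions, which allow unbounded rates, the gap is $O(\delta)$ at each initial state, so the order $\delta$ is sharp.

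## 1. INTRODUCTION

This paper examines whether a risk-sensitive zero-sum piecewise deterministic Markov game (PDMG) keeps its value when the players see the state slightly late. In such a game the state follows a flow between random jumps [6], and the players control the jump and cost rates. The usual feedback strategies react to a jump instantly. Our aim is to determine how much of the existence theory depends on this.

That theory is well developed. Risk-neutral games are treated in [10] for pure jump processes and in [5] for piecewise deterministic ones. For the risk-sensitive criterion, see [9], [11] in the case of one controller and [20] for pure jump games. Golui [8] treats finite-horizon risk-sensitive PDMGs with unbounded rates, and obtains a value and a randomized Markov saddle point among all feedback strategies. In all these works the current state is observed.

Control with delayed information is studied in [1], [18], and discrete-time games with a lag in observing actions in [14]. The closest results for continuous-time games are those of Neyman [16] and Sorin [19]. There the players act at discrete times, and the values converge as the stage duration vanishes. Differential games without a solution in pure strategies go back to Berkovitz [3]. We know of no earlier expansion, or generic non-existence theorem, for feedback strategies with delay.

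Since the flow is known, a late observation reveals the current state unless a jump has just occurred. One might therefore expect the theorem of [8] to extend to small delays. We prove the following, for action sets independent of the state.

* Under the assumptions of [8], the upper and lower values differ from the undelayed value by $O(\delta)$ (Proposition 4.1).
* For finite action sets, bounded continuous data and almost everywhere unique local saddle points, we find the first-order terms of both values (Theorem 4.1). They involve a one-dimensional variational problem, which we solve when two actions are mixed. In a two-state example the gap is $(3-2\sqrt2)(1-e^{-2T})\delta+o(\delta)$.
* In almost every finite time-homogeneous model with at least two states, the gap has exact order $\delta$ if and only if the undelayed game has no deterministic Markov saddle point (Theorem 4.2).

The mechanism is as follows. A player who mixes is indifferent between several actions. With a delay, his payoff acquires a quadratic term, which couples the action that causes a jump with the actions used before the jump is noticed. In the scalar case this term has Fourier multiplier proportional to $\sin(\omega\delta)/\omega$, which takes both signs. So a player who replies to a known strategy can gain by oscillating at a suitable frequency, whatever the sign of the coupling.

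Testing a steady control against sinusoids is an idea from periodic control [4]. Our local analysis is a relative of Mills' perturbation theorem for matrix games [15]. Lemma 3.3 adapts a rearrangement argument of Antoniuk, Dudek and Ruciński [2] for powers of paths.

Section 2 describes the game. Section 3 treats the Shapley equation and the variational problem. The main results are proved in Section 4.

## 2. The game model

We work with the model of [8], with every action admissible in every state:
$$\mathbb M:=\{S,\ A,\ B,\ q(\cdot|t,x,a,b),\ \phi(x,t),\ c(t,x,a,b),\ g(x)\}.$$

* The state space $S$ and the action sets $A$ and $B$ of players 1 and 2 are Borel spaces.
* The transition rate $q$ is a conservative and stable signed kernel. We write $\tilde q(D|t,x,a,b):=q(D\setminus\{x\}|t,x,a,b)$, and $q(t,x,a,b):=\tilde q(S|t,x,a,b)$ for the total jump rate.
* The flow $\phi:S\times\mathbb R\to S$ is measurable and continuous in time. It satisfies $\phi(x,0)=x$ and $\phi(x,s+t)=\phi(\phi(x,s),t)$ for all real $s,t$.
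* The cost rate $c$ and the terminal cost $g$ are real-valued and measurable.

We call the model *finite* if $S,A,B$ are finite, $\phi(x,t)\equiv x$, and $q,c$ do not depend on time. Functions of actions are extended multilinearly to the sets $P(A)$ and $P(B)$ of mixed actions.

A path $\omega$ consists of an initial state $X_0$ and a possibly empty sequence of jump times $T_n$ and destinations $X_n$. With $T_0=0$, the state is $\xi_t=\phi(X_n,t-T_n)$ for $T_n\le t<T_{n+1}$. Its natural filtration is $(\mathscr F_t)$.

**Definition 2.1.** Let $\delta\ge0$. A *$\delta$-delayed feedback strategy* of player 1 is a measurable map $(\omega,t)\mapsto\pi^1_t(\omega)\in P(A)$ that depends on $\omega$ only through $X_0$ and the times and destinations of the jumps strictly before $t-\delta$. These strategies form the set $\Pi^1_\delta$. The set $\Pi^2_\delta$ is defined likewise.

For $\delta=0$ these are the admissible feedback strategies of [8]. Such a strategy is *Markov* if it is a function of $(t,\xi_{t-})$, and *deterministic* if its values are point masses.

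An initial state $x$ and two strategies determine a law under which the jumps have compensator $\tilde q(dy|t,\xi_{t-},\pi^1_t,\pi^2_t)\,dt$; see [12]. Fix $T>0$ and $\lambda\in(0,1]$, and put
$$Z_t:=\exp\Big(\lambda\int_0^tc(s,\xi_s,\pi^1_s,\pi^2_s)\,ds\Big),\qquad J^{\pi^1,\pi^2}(x):=\mathbb E^{\pi^1,\pi^2}_x\big[Z_Te^{\lambda g(\xi_T)}\big].$$
Player 1 maximizes $\mathscr J^{\pi^1,\pi^2}:=\lambda^{-1}\ln J^{\pi^1,\pi^2}$, and player 2 minimizes it.

**Definition 2.2.** The lower and upper values with delay $\delta$ are
$$L_\delta(x):=\sup_{\Pi^1_\delta}\inf_{\Pi^2_\delta}\mathscr J^{\pi^1,\pi^2}(x),\qquad U_\delta(x):=\inf_{\Pi^2_\delta}\sup_{\Pi^1_\delta}\mathscr J^{\pi^1,\pi^2}(x).$$
The game has a value at $x$ if they agree. The value for $\delta=0$ is denoted by $\mathscr J^*(x)$. A saddle point is a pair of strategies each of which guarantees the value at every initial state.

The *predicted state* $\hat\xi_t$ is the state at time $t$ of the path obtained by deleting all jumps at or after $t-\delta$. A delayed player knows $\hat\xi_t$, and $\hat\xi_t=\xi_t$ unless there is a jump in $[t-\delta,t]$.

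**Remark 2.1.** A feedback strategy does not record realized actions. This is the convention of [8]; see [17] for the difficulties with such records in continuous time. It matters here. A finite discrete-time game with delayed observations does have a value in behaviour strategies when each player recalls his own actions [13]. We return to this point in Remark 4.1.

## 3. Preliminaries

The following assumption is in force everywhere except in Proposition 4.1. Every finite model satisfies it.

**Assumption 3.1.**

(i) The sets $A$ and $B$ are finite.

(ii) The functions $c$, $g$ and the total jump rate are bounded.

(iii) The maps $\phi$, $g$ and $c(\cdot,\cdot,a,b)$ are continuous, and $(t,x)\mapsto\tilde q(\cdot|t,x,a,b)$ is weakly continuous.

The letter $C$ denotes constants depending only on the model, $T$ and $\lambda$. We use the $\ell^1$ norm $|\cdot|$ for vectors and the maximum norm $\|\cdot\|$ for matrices. The point mass at $a$ is $\mathbf 1_a$. For bounded measurable $u$, define the $A\times B$ matrix
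$$Mu(t,x;a,b):=\lambda c(t,x,a,b)u(t,x)+\int_Su(t,y)\,q(dy|t,x,a,b).$$
We need the bounded case of the Feynman–Kac formula in [8].

**Lemma 3.1.** *Let $u,f$ be bounded and measurable, with $u(t,x)=u(T,\phi(x,T-t))+\int_t^Tf(s,\phi(x,s-t))\,ds$. Then, for all strategies,*
$$\mathbb E_x[Z_Tu(T,\xi_T)]=u(0,x)+\mathbb E_x\int_0^TZ_t\big[Mu(t,\xi_t;\pi^1_t,\pi^2_t)-f(t,\xi_t)\big]dt.$$

*Proof.* Between jumps, $Z_tu(t,\xi_t)$ is absolutely continuous with derivative $Z_t(\lambda cu-f)$. Add the jumps and take expectations, using the compensator. ∎

Let $\operatorname{val}$ denote the value of a matrix game. The Shapley equation is
$$\varphi(t,x)=e^{\lambda g(\phi(x,T-t))}+\int_t^T\operatorname{val}M\varphi(s,\phi(x,s-t))\,ds.\tag{3.1}$$
Its right side maps bounded continuous functions to bounded continuous functions, and the $j$th iterate of this map has Lipschitz constant at most $(CT)^j/j!$. Hence (3.1) has a bounded continuous solution $\varphi$, as in [8, Proposition 4.1].

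Put $H:=M\varphi-\operatorname{val}M\varphi$. This is a bounded continuous family of matrix games of value zero. Choose Borel optimal mixed actions $\mu^*(t,x)$ and $\nu^*(t,x)$, so that
$$H(t,x;a,\nu^*(t,x))\le0\le H(t,x;\mu^*(t,x),b)\quad\text{for all }a,b.\tag{3.2}$$
Lemma 3.1 gives
$$J^{\pi^1,\pi^2}(x)=\varphi(0,x)+\mathbb E_x\int_0^TZ_tH(t,\xi_t;\pi^1_t,\pi^2_t)\,dt.\tag{3.3}$$
Thus $(\mu^*,\nu^*)$ is a Markov saddle point for $\delta=0$, $\varphi(0,x)>0$, and $\mathscr J^*=\lambda^{-1}\ln\varphi(0,\cdot)$. We write $\mathbb E^*_x$ for expectation under this pair. The delayed strategies $\mu^*(t,\hat\xi_t)$ and $\nu^*(t,\hat\xi_t)$ are called the *predictor strategies*.

The process $\eta_t:=\phi(\xi_t,-t)$ is constant between jumps. It labels the current flow line.

**Lemma 3.2.** *For each initial state $x$ there is a finite measure $\zeta$ on $S$ such that $\mathbb P_x(\eta_t\in\cdot)\le\zeta$ for all strategies and all $t\le T$.*

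*Proof.* Let $\zeta_0$ be the point mass at $(0,x)$, and put
$$\zeta_{n+1}(D):=\int\zeta_n(dr,dz)\int_r^T\sum_{a,b}\int_SI_D(s,\phi(y,-s))\,\tilde q(dy|s,\phi(z,s),a,b)\,ds.$$
By induction, $\zeta_n$ dominates the law of $(T_n,\eta_{T_n})$ on $\{T_n\le T\}$. Its mass is at most $(CT)^n/n!$. Take $\zeta:=\sum_n\zeta_n([0,T]\times\cdot)$. ∎

We now introduce the variational problem. Let $I$ be a finite set and $R$ a bilinear form on $\mathbb R^I$. A *pattern* is a measurable periodic map $\sigma:\mathbb R\to P(I)$. If $\sigma$ has period $L$, let
$$\bar\sigma:=\frac1L\int_0^L\sigma_s\,ds,\qquad\langle R,\sigma\rangle:=\frac1L\int_0^L\int_{s-1}^sR(\sigma_r,\sigma_s)\,dr\,ds.$$
For $m\in P(I)$, define
$$F(R,m):=\sup\{\langle R,\sigma\rangle:\bar\sigma=m\},\qquad\Gamma(R,m):=F(R,m)-R(m,m)\ge0.\tag{3.4}$$
So $\Gamma$ is the largest gain obtainable by oscillating around $m$. Its evaluation for two actions rests on a counting lemma.

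**Lemma 3.3.** *Let $d\ge1$ be an integer, and let $\alpha_0,\alpha_1\ge0$ satisfy $\alpha_0^2+\alpha_1^2=1$. In a word of length $n$ with $n_0$ zeros and $n_1$ ones, the number of pairs of positions $i<j\le i+d$ carrying different letters is at most*
$$2d\big[(1-\alpha_0)n_0+(1-\alpha_1)n_1\big]+O(n+d^2),$$
*with an absolute implied constant.*

*Proof.* Prefixing $d$ zeros does not lower the count, and it changes the bound by $O(d^2)$. So assume that the word begins with $d$ zeros. Among its rearrangements with this prefix, consider those with the largest count. Choose one whose sequence of run lengths $(l_1,\dots,l_k)$ is lexicographically largest.

We claim that $l_i+l_{i+1}\ge d$ for $i\le k-2$. Otherwise take the least $i$ for which this fails. Then $i\ge2$ and $l_{i-1}+l_i\ge d$. Move the first letter of run $i+2$ leftwards across run $i+1$ by adjacent transpositions.

A transposition at $(j,j+1)$ changes the count only through the pairs $(j-d,j)$ and $(j+1,j+1+d)$. Since $l_i+l_{i+1}<d\le l_{i-1}+l_i$, position $j-d$ lies in run $i-1$. So the first pair changes from equal to different letters, and the count does not decrease. At the end $l_i$ has increased and the earlier runs are unchanged. This contradiction proves the claim.

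It follows that $k\le2n/d+2$ and that every counted pair lies in two adjacent runs. For $i\le k-2$, the pairs between runs $i$ and $i+1$ correspond to positive integers $s\le l_i$, $t\le l_{i+1}$ with $s+t\le d+1$. In the triangle $s+t\le d+1$, the two upper bounds cannot both fail. Hence there are at most
$$\tfrac12\big[d(d+1)-(d-l_i)_+^2-(d-l_{i+1})_+^2\big]$$
such pairs. The last two runs contribute at most $d^2$. The total is therefore at most
$$\sum_{i=1}^k\big[\tfrac12d^2-(d-l_i)_+^2\big]+O(n+d^2).$$
For $0\le\alpha\le1$, the inequality $z_+^2\ge2vz-v^2$ with $v=(1-\alpha)d$ gives
$$\tfrac12d^2-(d-l)_+^2\le2(1-\alpha)dl+(\alpha^2-\tfrac12)d^2.$$
Use $\alpha_0$ for runs of zeros and $\alpha_1$ for runs of ones. The last terms cancel in consecutive runs, and the lemma follows. ∎

**Lemma 3.4.**

(a) *The function $F$ is jointly continuous, and it is concave in $m$.*

(b) *Let $W_m$ be the space of vectors that are supported on $\operatorname{supp}m$ and have sum zero. Then $\Gamma(R,m)>0$ if and only if $R$ does not vanish identically on $W_m\times W_m$.*

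(c) *Let $m=p\mathbf 1_a+(1-p)\mathbf 1_{a'}$ with $a\ne a'$. Put $e=\mathbf 1_a-\mathbf 1_{a'}$ and $\varrho=\sqrt{p^2+(1-p)^2}$. Then*
$$\Gamma(R,m)=\begin{cases}p(1-p)\,R(e,e)&\text{if }R(e,e)\ge0,\\[2pt] \tfrac12(1-\varrho)^2\,|R(e,e)|&\text{if }R(e,e)<0.\end{cases}$$
*In the second case the supremum is attained by alternating between $a$ and $a'$ with period $1/\varrho$.*

*Proof.* (a) Clearly $|F(R,m)-F(R',m)|\le\|R-R'\|$. A maximal coupling of $m$ and $m'$ gives a stochastic matrix $Q$ with $mQ=m'$ and $2\sum_am(a)(1-Q(a,a))=|m-m'|$. If $\bar\sigma=m$, then $\sigma Q$ has mean $m'$, and the mean of $|\sigma-\sigma Q|$ is at most $|m-m'|$. Hence
$$|F(R,m)-F(R,m')|\le2\|R\|\,|m-m'|.$$
For concavity, concatenate many periods of two patterns, with lengths asymptotically in a prescribed ratio. The effect of the junctions tends to zero, and continuity gives the required inequality.

(b) If $\bar\sigma=m$, the cross terms vanish, so $\langle R,\sigma\rangle-R(m,m)=\langle R,\sigma-m\rangle$. Also $\sigma_s-m\in W_m$ for almost every $s$. This proves necessity.

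Suppose that $R(e,e)\ne0$ for some $e\in W_m$. For small $\varepsilon$, the pattern $m+\varepsilon e\cos\omega s$ gains
$$\tfrac12\varepsilon^2R(e,e)\frac{\sin\omega}{\omega}.$$
This is positive for $\omega=\pi/2$ or for $\omega=3\pi/2$.

Otherwise $R$ is antisymmetric on $W_m$. If it is nonzero there, choose $e,e'\in W_m$ with $R(e,e')>0$. The pattern $m+\varepsilon(e\cos\pi s+e'\sin\pi s)$ gains $2\varepsilon^2R(e,e')/\pi$.

(c) We may assume $0<p<1$. Write $\sigma_s=m+(f_s-p)e$, where $0\le f\le1$ has mean $p$. Let $D(f)$ be the mean over $s$ of
$$\int_{s-1}^s\big[f_r(1-f_s)+(1-f_r)f_s\big]dr.$$
The gain of $\sigma$ is $R(e,e)\,[p(1-p)-D(f)/2]$. We have $D(f)\ge0$, and $D(f)\to0$ for square waves whose period tends to infinity. This settles the first case. Since $p(1-p)=(1-\varrho^2)/2$, the second case amounts to $\max_fD(f)=2(1-\varrho)$.

Take integers $d,L\ge1$. Form a word of length $dL$ with independent letters, the $i$th being one with probability $d\int_{(i-1)/d}^{i/d}f$. Apply Lemma 3.3 with $\alpha_1=p/\varrho$ and $\alpha_0=(1-p)/\varrho$, take expectations, and divide by $d^2L$. The cells of the pairs $i<j\le i+d$ approximate the strip $\{0<s-r<1\}$ in $[0,L]^2$ up to area $O(L/d)$. Letting $d\to\infty$ and then $L\to\infty$, we get
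$$D(f)\le2\big[1-\alpha_1p-\alpha_0(1-p)\big]=2(1-\varrho).$$
Finally, let $f$ alternate between one and zero on intervals of lengths $\alpha_1$ and $\alpha_0$. Its period is $1/\varrho\ge1$, its mean is $p$, and
$$D(f)=\varrho\big[1-(1-\alpha_0)^2-(1-\alpha_1)^2\big]=2(1-\varrho).\qquad∎$$

## 4. The gap between the upper and lower values

We begin with an upper bound that allows unbounded rates.

**Proposition 4.1.** *Suppose that the model of Section 2 satisfies Assumptions 3.1, 3.2 and 4.1 of [8]. Then, for each $x$, both $U_\delta(x)$ and $L_\delta(x)$ equal $\mathscr J^*(x)+O(\delta)$.*

*Proof.* We use the following facts from [8]. The process does not explode. With $V_1$ as in Assumption 3.2 there, the function $Y(t,x):=V_1(\phi(x,T-t))^{1/2}\ge1$ satisfies
$$\int_SY^4(t,y)\,q(dy|t,x,a,b)\le CY^4(t,x),\qquad q(t,x,a,b)+e^{2(T+1)|c(t,x,a,b)|}\le CY(t,x).$$
By [8, Theorems 3.1 and 4.2], equation (3.1) has a solution with $0<\varphi\le CY$, and (3.3) holds for all feedback strategies. Moreover, there are Markov strategies satisfying (3.2) at almost every time on each flow line.

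By concavity, the drift inequality also holds for $Y^p$ with $0\le p\le4$. Hence $\int Y^p\,d\tilde q\le CY^{p+1}$, and so $\|H\|\le CY^2$. The process $\bar Y_t:=\sup_{s\le t}Y(s,\xi_s)$ is constant between jumps, and $Z_t\le C\bar Y_t^{1/2}$.

Let player 2 use the predictor strategy. For almost every $t$, the integrand in (3.3) is nonpositive unless there is a jump in $[t-\delta,t]$. Assign each such $t$ to the last jump at or before it, and use the compensator. For every $\pi^1$, this gives
$$J^{\pi^1,\pi^2}(x)-\varphi(0,x)\le C\delta\,\mathbb E_x\sum_{n\ge1,\ T_n\le T}\bar Y_{T_n}^{5/2}\le C\delta\,\mathbb E_x\bar Y_T^{7/2}.$$
The process $e^{-Ct}Y^4(t,\xi_t)$ is a nonnegative supermartingale. Therefore $\mathbb P_x(\bar Y_T>y)\le CY^4(0,x)/y^4$, and $\mathbb E_x\bar Y_T^{7/2}\le CY^{7/2}(0,x)$. The predictor strategy of player 1 gives the corresponding lower bound. Take logarithms. ∎

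We now return to Assumption 3.1 and add a nondegeneracy condition.

**Assumption 4.1.** For every $z\in S$ and almost every $t\in[0,T]$, each player has a unique optimal mixed action in the matrix game $H(t,\phi(z,t))$.

The effect of an unnoticed jump is described by
$$N(t,x;a',b';a,b):=\int_SH(t,y;a,b)\,\tilde q(dy|t,x,a',b').$$
Here $(a',b')$ is played at the jump and $(a,b)$ shortly afterwards. Suppressing $(t,x)$, put
$$R^1(a',a):=N(a',\nu^*;a,\nu^*),\qquad R^2(b',b):=-N(\mu^*,b';\mu^*,b),$$
$$\gamma^0:=N(\mu^*,\nu^*;\mu^*,\nu^*),\qquad\gamma^1:=\Gamma(R^1,\mu^*),\qquad\gamma^2:=\Gamma(R^2,\nu^*).$$
These functions are bounded and measurable. The coefficients of the expansion will be
$$D^i(x):=\frac1{\lambda\varphi(0,x)}\,\mathbb E^*_x\int_0^TZ_t\,\gamma^i(t,\xi_t)\,dt,\qquad i=0,1,2.\tag{4.1}$$

We first treat the upper value. The contraction argument used for (3.1) gives a bounded measurable solution of
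$$\psi(t,x)=\int_t^T\big[M\psi(\,\cdot\,;\mu^*,\nu^*)+\gamma^0+\gamma^1\big](s,\phi(x,s-t))\,ds.$$
Put $K(a,b):=M\psi(a,b)-M\psi(\mu^*,\nu^*)-\gamma^0-\gamma^1$. By Lemma 3.1,
$$K(\mu^*,\nu^*)=-F(R^1,\mu^*),\qquad\psi(0,x)=\lambda\varphi(0,x)\big(D^0(x)+D^1(x)\big).\tag{4.2}$$
The same lemma and (3.3) give, for all strategies,
$$J^{\pi^1,\pi^2}(x)-\varphi(0,x)-\delta\psi(0,x)=\mathbb E_x\int_0^TZ_t(H+\delta K)(t,\xi_t;\pi^1_t,\pi^2_t)\,dt.\tag{4.3}$$

We divide time into blocks. Fix an integer $\ell\ge2$, let $\delta>0$ be so small that $h:=\ell\delta\le1$, and put $t_k:=kh$. The blocks are the intervals $[t_k,t_{k+1})$ contained in $[0,T]$. A *plan* is a measurable map from $[0,\ell]$ to a player's mixed actions.

Fix a block $k$ and a label $z\in S$. Write $t(s):=t_k+\delta s$ and $z(s):=\phi(z,t(s))$. Let $H_s,K_s,\mu^*_s,\nu^*_s$ be the values of $H,K,\mu^*,\nu^*$ at $(t(s),z(s))$. For plans $\mu,\nu$, put
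$$w_s:=\exp\Big(\delta\int_0^s(\lambda c-q)(t(r),z(r),\mu_r,\nu_r)\,dr\Big),$$
$$N_{r,s}(a',b';a,b):=\int_SH\big(t(s),\phi(y,\delta(s-r));a,b\big)\,\tilde q(dy|t(r),z(r),a',b').$$
Note that $|w_s-1|\le Ch$. With $\Delta:=\{(r,s):0\le r<s\le\ell,\ s-r<1\}$, define
$$\begin{aligned}G_k(z;\mu,\nu):={}&\frac1{\ell\delta}\int_0^\ell w_sH_s(\mu_s,\nu_s)\,ds+\frac1\ell\int_0^\ell K_s(\mu_s,\nu_s)\,ds\\&+\frac1\ell\iint_\Delta N_{r,s}(\mu_r,\nu_r;\mu_s,\nu_s)\,dr\,ds,\end{aligned}\tag{4.4}$$
and let $u_k(z):=\inf_\nu\sup_\mu G_k(z;\mu,\nu)$.

The plans $\mu^*_s$ and $\nu^*_s$ show that $|u_k|\le C$. For fixed $\delta$, the function $G_k$ is Lipschitz in the plans for the $L^1$ norm. So the infimum and supremum may be taken over fixed countable dense sets of plans, and $u_k$ is measurable.

Let $\omega^k$ be the path $\omega$ with all jumps at or after $t_k-\delta$ deleted. For a pair of delayed strategies, put
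$$\eta^k:=\eta_{t_k}(\omega^k),\qquad\mu^k_s:=\pi^1_{t_k+\delta s}(\omega^k),\qquad\nu^k_s:=\pi^2_{t_k+\delta s}(\omega^k).$$
A *block strategy* selects a plan for block $k$ from a countable set, measurably in $\omega^k$. At a time $t$ in that block it follows the plan, provided that there is no jump in $[t_k-\delta,t-\delta)$. At all other times it follows the predictor strategy. Every block strategy is $\delta$-delayed. Let $E_k$ be the event that there is no jump in $[t_k-\delta,t_k]$.

**Proposition 4.2.** *If $\pi^2$ is a block strategy and $\pi^1\in\Pi^1_\delta$, then the quantity (4.3) is at most*
$$\delta h\sum_k\mathbb E_x\big[I_{E_k}Z_{t_k}G_k(\eta^k;\mu^k,\nu^k)\big]+C\delta(\ell^{-1}+h).$$
*If $\pi^1$ is a block strategy and $\pi^2\in\Pi^2_\delta$, it is at least the same expression with $-C$ in place of $C$.*

*Proof.* Consider the first assertion. Whenever player 2 follows the predictor strategy, (3.2) bounds the integrand of (4.3) above by
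$$C\delta+C\,I\{\text{there is a jump in }[t-\delta,t]\}.\tag{4.5}$$
Given the history at a stopping time before $t-\delta$, this has conditional expectation at most $C\delta$. In particular, the interval after the last block contributes at most $C\delta h$.

On $E_k^c$, the predictor strategy is used from time $t_k+\delta$ to the end of the block. The conditional contribution of the block is then at most $C\delta$. Since $\mathbb P_x(E_k^c)\le C\delta$, this event contributes at most $C\delta^2$.

On $E_k$, condition on $\mathscr F_{t_k}$ and let $\tau$ be the first jump after $t_k$. Within the block, the players use $\mu^k,\nu^k$ up to time $\tau+\delta$. We split the block into three parts.

*Times $t<\tau$.* The probability of no jump up to $t(s)$, multiplied by the corresponding value of $Z_{t(s)}/Z_{t_k}$, is $w_s$. This part therefore equals $\delta hZ_{t_k}$ times the first two terms of (4.4), up to an error $C\delta h^2$ from omitting $w_s$ in the second term.

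*Times $\tau\le t\le\tau+\delta$.* This part has length at most $\delta$, and it is nonempty with probability at most $Ch$. Each of the following changes thus costs at most $C\delta h^2$:

* dropping $\delta K$;
* replacing $Z_t$ by $Z_{t_k}$;
* replacing $\xi_t$ by $\phi(\xi_\tau,t-\tau)$, from which it differs with conditional probability at most $C\delta$;
* replacing the survival factor in the law of $(\tau,\xi_\tau)$ by one.

What remains is $\delta hZ_{t_k}$ times the third term of (4.4).

*Times $t>\tau+\delta$.* The predictor strategy is in use. By (4.5), this part contributes at most $C\delta h^2$.

There are at most $T/h$ blocks, and $(\delta^2+\delta h^2)/h=\delta(\ell^{-1}+h)$. This proves the first assertion. For the second, the other inequality in (3.2) bounds the integrand below by the negative of (4.5). All remaining estimates are two-sided. ∎

**Proposition 4.3.** *Fix $\ell$, $z\in S$ and $t\in(0,T)$. Suppose that $H(t,\phi(z,t))$ has unique optimal mixed actions, and that $t$ is a Lebesgue point of $v\mapsto K(v,\phi(z,v))$. Let $k=k(\delta)$ index the block containing $t$. Then*
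$$\limsup_{\delta\downarrow0}|u_k(z)|\le C/\ell.$$

*Proof.* Let $H^\circ,K^\circ,N^\circ,R^\circ,\mu^\circ,\nu^\circ$ be the values of $H,K,N,R^1,\mu^*,\nu^*$ at $(t,\phi(z,t))$. By Assumption 3.1, $H_s\to H^\circ$ and $N_{r,s}\to N^\circ$ uniformly. Limits of optimal mixed actions are optimal, so uniqueness gives $\mu^*_s\to\mu^\circ$ and $\nu^*_s\to\nu^\circ$ uniformly.

Since $t$ is a Lebesgue point, the sum of the last two terms of (4.4) converges, uniformly in the plans, to
$$G^\circ(\mu,\nu):=\frac1\ell\int_0^\ell K^\circ(\mu_s,\nu_s)\,ds+\frac1\ell\iint_\Delta N^\circ(\mu_r,\nu_r;\mu_s,\nu_s)\,dr\,ds.$$
This function is Lipschitz in each plan for the norm $\ell^{-1}\int_0^\ell|\cdot|$, with a constant $C_1\le C$. Put
$$f(m):=K^\circ(m,\nu^\circ)+F(R^\circ,m).$$
By Lemma 3.4(a) and (4.2), $f$ is continuous and concave, and $f(\mu^\circ)=0$. Fix $\varepsilon\in(0,1/2)$.

*Upper bound.* Extend a plan $\mu$ periodically. The domain of integration in $\langle R^\circ,\mu\rangle$ exceeds $\Delta$ by area $1/2$, so
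$$G^\circ(\mu,\nu^\circ)\le f(\bar\mu)+C/\ell.\tag{4.6}$$
The continuous function $\min_bH^\circ(m,b)$ is negative except at $\mu^\circ$, where it vanishes. By compactness there is $\Lambda>0$ such that
$$\max_m\big[\Lambda\min_bH^\circ(m,b)+f(m)\big]\le\varepsilon.$$
The concave–convex minimax theorem [7] then gives $\nu'\in P(B)$ with $\Lambda H^\circ(m,\nu')+f(m)\le\varepsilon$ for all $m$.

For small $\delta$, take the plan $\nu_s:=(1-\Lambda\delta)\nu^*_s+\Lambda\delta\nu'$. It converges uniformly to $\nu^\circ$. By (3.2),
$$\delta^{-1}w_sH_s(\mu_s,\nu_s)\le\Lambda w_sH_s(\mu_s,\nu')=\Lambda H^\circ(\mu_s,\nu')+o(1),$$
uniformly in $s$ and $\mu$. With (4.6), this yields $\limsup u_k(z)\le\varepsilon+C/\ell$.

*Lower bound.* Choose a pattern $\sigma$ with mean $\mu^\circ$ and $\langle R^\circ,\sigma\rangle\ge F(R^\circ,\mu^\circ)-\varepsilon$. We may assume that all its values are supported on $\operatorname{supp}\mu^\circ$. Let $\theta$ be uniform over one period, and write $\mathbb E_\theta$ for the average over $\theta$. Then $\mathbb E_\theta\sigma_{s+\theta}=\mu^\circ$ for each $s$. In $\Delta$, the lag $v=s-r\in(0,1)$ has weight $\ell-v$. Hence
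$$\mathbb E_\theta\,G^\circ(\sigma_{\cdot+\theta},\nu^\circ)\ge-\varepsilon-C/\ell.\tag{4.7}$$

Let $\nu$ be any plan. The smallness conditions on $\delta$ below do not depend on $\nu$. Put $p_s(a):=\delta^{-1}H_s(a,\nu_s)$, and let $\beta_s:=\max_ap_s(a)$ be attained at a measurably chosen $a_s$. By (3.2),
$$0\le p_s\cdot\mu^*_s\le\beta_s.\tag{4.8}$$
For small $\delta$ we have $\mu^*_s\ge(1-\varepsilon)\mu^\circ$ componentwise. Hence
$$\mu^\theta_s:=(1-\varepsilon)\big[\mu^*_s+(1-\varepsilon)(\sigma_{s+\theta}-\mu^\circ)\big]+\varepsilon\mathbf 1_{a_s}$$
is a plan, and $|\mu^\theta_s-\sigma_{s+\theta}|\le5\varepsilon$ for small $\delta$. By (4.8), $\mathbb E_\theta[p_s\cdot\mu^\theta_s]\ge\varepsilon\beta_s$.

The weight $w_s$ also depends on $\theta$. To control its effect, note that (4.8) gives $|p_s(a)|\le2\beta_s/\mu^\circ(a)$ for $a\in\operatorname{supp}\mu^\circ$. So $|p_s\cdot\mu^\theta_s|\le C_2\beta_s$, where $C_2$ depends only on $\mu^\circ$. For small $\delta$ it follows that
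$$\mathbb E_\theta[w_s\,p_s\cdot\mu^\theta_s]\ge(\varepsilon-CC_2h)\beta_s\ge\varepsilon\beta_s/2.$$

Since $\nu^\circ$ is unique, $\max_aH^\circ(a,\cdot)$ is bounded away from zero on the mixed actions at distance at least $\varepsilon$ from $\nu^\circ$. Thus $\beta_s$ exceeds a fixed positive multiple of $1/\delta$ whenever $|\nu_s-\nu^\circ|\ge\varepsilon$. For small $\delta$, therefore,
$$\varepsilon\beta_s/2\ge C_1\big(|\nu_s-\nu^\circ|-\varepsilon\big)\quad\text{for all }s.$$
So the first term of (4.4) pays for replacing $\nu$ by $\nu^\circ$ in $G^\circ$, up to $C_1\varepsilon$. With (4.7) we obtain
$$\sup_\mu G_k(z;\mu,\nu)\ge\mathbb E_\theta\,G_k(z;\mu^\theta,\nu)\ge-C\varepsilon-C/\ell-o(1),$$
uniformly in $\nu$. Let $\varepsilon\downarrow0$ in both bounds. ∎

**Theorem 4.1.** *Under Assumptions 3.1 and 4.1, for every $x\in S$, as $\delta\downarrow0$,*
$$U_\delta(x)=\mathscr J^*(x)+\big(D^0(x)+D^1(x)\big)\delta+o(\delta),$$
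$$L_\delta(x)=\mathscr J^*(x)+\big(D^0(x)-D^2(x)\big)\delta+o(\delta).$$
*In particular, if $D^1(x)+D^2(x)>0$, the game has no value at $x$ for any sufficiently small $\delta>0$.*

*Proof.* Enumerate the countable dense sets of plans. Let player 2 use the block strategy that selects the first plan $\nu$ with
$$\sup_\mu G_k(\eta^k;\mu,\nu)\le u_k(\eta^k)+\delta.$$
Conversely, given any $\pi^2\in\Pi^2_\delta$, let player 1 use the block strategy that selects the first plan $\mu$ with
$$G_k(\eta^k;\mu,\nu^k)\ge u_k(\eta^k)-\delta.$$
Both selections are measurable in $\omega^k$. On $E_k$ we have $\eta^k=\eta_{t_k}$. So Proposition 4.2 and Lemma 3.2 give
$$\frac1\delta\Big|e^{\lambda U_\delta(x)}-\varphi(0,x)-\delta\psi(0,x)\Big|\le C\int_S\sum_kh\,|u_k(z)|\,\zeta(dz)+C(\ell^{-1}+h).$$

The sum is the time integral of a step function bounded by $C$. For every $z$, Proposition 4.3 applies at almost every time. By the reverse Fatou lemma, the right side has upper limit at most $C(1+\zeta(S))/\ell$ along any sequence $\delta\downarrow0$. Since $\ell$ is arbitrary, the left side tends to zero. The first expansion now follows from (4.2).

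For the second, exchange the players and replace $J,\varphi,H,N$ by their negatives. Relations (3.2) and (3.3) keep their form, and Propositions 4.2 and 4.3 do not use the sign of $\varphi$. The form $R^1$ becomes $R^2$, and $\gamma^0$ becomes $-\gamma^0$. We obtain
$$-e^{\lambda L_\delta(x)}=-\varphi(0,x)+\delta\lambda\varphi(0,x)\big(D^2(x)-D^0(x)\big)+o(\delta),$$
as required. ∎

**Example 4.1.** Let $S=\{0,1\}$, $A=B=\{-1,1\}$ and $g=0$. Let state 1 be absorbing, and put
$$q(1|0,a,b)=2-a+b,\qquad c(0,a,b)=ab,\qquad c(1,a,b)=a+b.$$
Both cost matrices have value zero, so $\varphi\equiv1$ and $H=\lambda c$. The optimal mixed actions are unique, and at state 0 they are uniform. At that state $\gamma^0=0$ and
$$R^1(a',a)=\lambda(2-a')a,\qquad R^2(b',b)=-\lambda(2+b')b.$$
Thus $R^1(e,e)=R^2(e,e)=-4\lambda$, and Lemma 3.4(c) gives $\gamma^1=\gamma^2=\lambda(3-2\sqrt2)$. At state 1, $N=0$. Under the undelayed saddle point, $Z\equiv1$ and state 0 is left at rate 2. Hence
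$$U_\delta(0)-L_\delta(0)=(3-2\sqrt2)(1-e^{-2T})\,\delta+o(\delta).$$
The extremal pattern is a square wave whose period in real time is $\sqrt2\,\delta$.

Our last theorem shows that the loss of the value is typical when randomization is needed. Finite models on given sets $S,A,B$ are parametrized by the off-diagonal rates $q$, the costs $c$ and the terminal costs $g$. We give this parameter space Lebesgue measure.

**Theorem 4.2.** *Fix $T$, $\lambda$ and finite sets $S,A,B$ with $|S|\ge2$. Almost every finite model satisfies Assumption 4.1 and has the following properties.*

(a) *If the undelayed game has a deterministic Markov saddle point, then $U_\delta(x)-L_\delta(x)=o(\delta)$ for every $x$.*

(b) *If it has none, then $\lim_{\delta\downarrow0}(U_\delta(x)-L_\delta(x))/\delta$ exists and is positive for every $x$. Thus, for all sufficiently small $\delta>0$, the game has no value at any initial state.*

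*Proof.* We may assume that all off-diagonal rates are positive. For $v\in(0,\infty)^S$, let $M_x:=Mv(x;\cdot,\cdot)$. Call $(q,c,v)$ *regular* if the following conditions hold for every $x$.

1. The game $M_x$ has unique optimal mixed actions $\mu_x,\nu_x$.
2. For all $a\ne a'$,
$$\sum_{y\ne x}\big[q(y|x,a,\nu_x)-q(y|x,a',\nu_x)\big]\big[M_y(a,\nu_x)-M_y(a',\nu_x)\big]\ne0.\tag{4.9}$$
3. The analogue of (4.9) holds for all $b\ne b'$, with $\mu_x$ held fixed.

*Almost every triple is regular.* For fixed $q$ and $v$, the map $c\mapsto(M_x)_{x\in S}$ is an affine bijection. So we may treat $q$ and the matrices $M_x$ as independent variables.

Add a number $z_a$ to each row $a$ of a given matrix. The value is a convex function of $z\in\mathbb R^A$, and every optimal mixed action of player 1 is a subgradient. That action is therefore unique for almost every $z$. The same argument for columns, and Fubini's theorem, give condition 1 for almost all matrices.

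Given $M_x$, the second brackets in (4.9) are nonzero for almost all $M_y$, $y\ne x$. The sum is then a nonzero linear form in $q$, so it vanishes only on a null set. Condition 3 is handled in the same way.

*The solution of (3.1) is regular at almost every time.* For almost every $(q,c)$, the irregular vectors $v$ form a null set. Equation (3.1) is an autonomous, globally Lipschitz differential equation on $\mathbb R^S$. Its solution $\varphi(t,\cdot)$ is positive, being the value of $J$ for horizon $T-t$. For fixed $t$, the map
$$\varphi(t,\cdot)\mapsto g=\lambda^{-1}\ln\varphi(T,\cdot)$$
is locally Lipschitz, so it takes null sets to null sets. By Fubini's theorem, for almost every $(q,c,g)$ the triple $(q,c,\varphi(t,\cdot))$ is regular for almost every $t$. Fix such a model. It satisfies Assumption 4.1.

*Conclusion.* With $v=\varphi(t,\cdot)$, the sum (4.9) equals $R^1(e,e)$ for $e=\mathbf 1_a-\mathbf 1_{a'}$. By Lemma 3.4(b), at a regular time $\gamma^1>0$ exactly when $\mu^*$ is not a point mass. Likewise $\gamma^2>0$ exactly when $\nu^*$ is not a point mass.

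All rates are positive, so under any strategies every state has positive probability at every time $t>0$. By (4.1), $D^1(x)+D^2(x)=0$ if and only if $\mu^*(t,y)$ and $\nu^*(t,y)$ are point masses for every $y$ and almost every $t$. If they are, a change on a null set of times gives a deterministic Markov saddle point.

Conversely, let $(\pi^1,\pi^2)$ be a deterministic Markov saddle point. Let player 1 reply to $\pi^2$ by maximizing $H(t,y;\cdot,\pi^2(t,y))$ at each $(t,y)$. The integrand in (3.3) is then nonnegative, while optimality of $\pi^2$ makes its expectation nonpositive. Hence $\pi^2(t,y)$ is optimal in $H(t,y)$ for every $y$ and almost every $t$. By uniqueness it equals $\nu^*(t,y)$ almost everywhere. The same argument applies to $\pi^1$, so $\mu^*$ and $\nu^*$ are point masses almost everywhere.

Both assertions now follow from Theorem 4.1. ∎

**Remark 4.1.**

(i) If $|A|,|B|\ge2$, case (b) occurs on a set of positive measure. Indeed, suppose that some matrix $M\varphi(T,x)$ has no pure saddle point. This is a nonempty open condition on $(q,c,g)$, and it persists for $t$ near $T$.

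(ii) In a finite model the value is restored if each player may privately draw, before play, one of finitely many delayed strategies, with $J$ averaged over the draws. To see this, write
$$J^{\pi^1,\pi^2}(x_0)=\sum_{n\ge0}\ \sum_{x_1,\dots,x_n}\int_{0<s_1<\dots<s_n<T}e^{\lambda g(x_n)}\prod_{i=1}^n\tilde q(x_i|x_{i-1},\pi^1_{s_i},\pi^2_{s_i})\,e^{\int_0^T(\lambda c-q)(\xi_t,\pi^1_t,\pi^2_t)dt}\,ds.$$
Expand the last exponential as a series of $j$-fold integrals, and write each of the $n+j$ factors as a sum over $(a,b)$. This gives $J^{\pi^1,\pi^2}=\int f_{\pi^1}f_{\pi^2}\,d\chi$. Here $f_{\pi^i}\in[0,1]$ is the product of the probabilities that $\pi^i$ assigns to the listed actions along the listed path. The signed measure $\chi$ does not depend on the strategies, and its total variation is at most $C\sum_{n,j}C^{n+j}/(n!\,j!)<\infty$.

The bilinear form is bounded on $L^2(|\chi|)$, and the closed convex hulls of the two families $\{f_{\pi^i}\}$ are weakly compact. The minimax theorem [7] applies to these hulls. Finite convex combinations are norm dense in them, so the enlarged game has a value. On the scale of $\mathscr J$, this value lies in $[L_\delta,U_\delta]$. In case (b), therefore, at least one player loses an amount of order $\delta$ by confining himself to feedback strategies. Without delay, neither player loses anything.

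(iii) We do not claim that the delayed game has a value in case (a). For unbounded rates we have proved only the bound of Proposition 4.1, whose order is attained by Example 4.1.
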